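# The Optimal Worst-Case Convergence Ratio for Affinely Parametrized Minimax Problems with Smooth Strongly Convex Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\max_j g^j(A_jx)$, where the matrices $A_j$ are known and each $g^j$ is $l$-strongly convex with an $L$-Lipschitz gradient. We determine exactly the best guarantee which is independent of the matrices and of the size of the problem. After $N$ rounds of evaluations of the $g^j$, the smallest possible worst-case relative error is $(1-l/L)^N$. A simple variable metric method attains this value. No method does better, even with memory, randomization, derivatives of all orders and proximal maps of the $g^j$. Thus Nesterov's acceleration, which is available when the matrices coincide, is lost completely. Against methods which evaluate all the functions at a common point $x$, problems of size polynomial in $L/l$ already force a number of rounds proportional to $L/l$. Many functions are needed for this: with $p$ functions, $O(\sqrt{pL/l}\,\log(2pL/(l\varepsilon)))$ gradient rounds give relative error $\varepsilon$, whatever the matrices.

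**Key Words.** Minimax, variable metric, rate of convergence, acceleration, lower bounds, conditioning.

## 1. Introduction

A variable metric is meant to make the speed of an algorithm independent of the way in which a problem is parametrized. For a single function $g(Ax)$, the metric $A^TA$ does this completely, and any method, accelerated or not, can be run in that metric. In optimal design, however, there are many specifications, and each has its own matrix. The problem is then

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\underline p}f^j(x),\qquad f^j(x)\triangleq g^j(A_jx),\tag{1}$$

where $\underline p\triangleq\{1,\dots,p\}$. Throughout, $0<l<L$, $\kappa\triangleq L/l$, and each $g^j$ is differentiable and satisfies

$$\tfrac l2\|z'-z\|^2\le g^j(z')-g^j(z)-\langle\nabla g^j(z),z'-z\rangle\le\tfrac L2\|z'-z\|^2\tag{2}$$

for all $z,z'$. The matrices are arbitrary. The function $\psi$ is constant along $\bigcap_j Null(A_j)$ and coercive on the orthogonal complement, so it attains its minimum $\hat\psi$ at some $\hat x$. Given a nonoptimal starting point $x_0$, the *relative error* of $x$ is

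$$\operatorname{err}(x)\triangleq\frac{\psi(x)-\hat\psi}{\psi(x_0)-\hat\psi}.\tag{3}$$

Polak and Wiest (Ref. 1) proposed to recondition (1) by the metric

$$R(\mu)\triangleq\sum_{j\in\underline p}\mu^jA_j^TA_j,\tag{4}$$

where $\mu$ is a multiplier estimate. Under strict complementarity, they bounded the asymptotic convergence ratio of the rescaled Pshenichnyi method by $1-c\,l/L$. The factor $c$ still depends on the matrices and on the optimal multipliers. Their work leaves open how fast (1) can be solved once all such dependence is removed.

The natural guess is the accelerated rate. When all the $A_j$ are equal, Nesterov's minimax method (Ref. 2, Section 2.3) gives relative error at most $2(1-\kappa^{-1/2})^N$ in $N$ iterations, for every $n$ and $p$. Accelerated methods are also known for more general compositions (Refs. 3 and 4), but their constants are measured in one common norm, and so depend on the $A_j$. For least squares components, Ref. 5 uses a metric of the form (4) to bound the number of linear system solves.

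We show that this guess is false. The optimal worst-case relative error after $N$ rounds is **exactly** $(1-l/L)^N$, for every $N$ and every $l<L$. Moreover, a factor $(np)^{o(1)}$ in the number of rounds cannot buy any exponent of $\kappa$ below one. In particular, acceleration cannot be recovered at a logarithmic price.

Acceleration is known to fail for a single function in several non-Euclidean settings: the $\ell_\infty$ norm (Ref. 6), Bregman geometries (Refs. 7 and 8), and the hyperbolic plane with a noisy oracle (Ref. 9). In (1), by contrast, every component and every Lagrangian $\sum_j\mu^jf^j$ has condition number at most $\kappa$ in a known Euclidean metric, and can be minimized at the accelerated rate. For one smooth strongly convex function, Drori and Taylor (Ref. 10) found the exact worst-case bound on the distance to the minimizer.

Our lower bounds use the established device of a random chain which is revealed one link per round (Refs. 11 and 12). The new ingredient is a hidden link which loses only a fraction $1/\kappa$ of the error. The matching upper bound is a standard argument.

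In Section 2, we develop the optimal method and state the main theorem. In Section 3, we reduce the lower bound to the construction of one link, and in Section 4 we give two such constructions. In Section 5, we show that the metric (4) does yield acceleration when $p$ is small.

## 2. Development of the Optimal Method

We begin by letting the metric and the multipliers be determined together. To this end, we give each function its own quadratic model,

$$\bar f^j_x(x')\triangleq f^j(x)+\langle\nabla f^j(x),x'-x\rangle+\tfrac L2\|A_j(x'-x)\|^2 .\tag{5}$$

Subproblems with one quadratic for each function appear in Refs. 3, 13 and 14.

**Algorithm 2.1:**

*Data:* $x_0$, $i=0$.

*Step 1:* Compute $x_{i+1}\in\arg\min_x\max_{j\in\underline p}\bar f^j_{x_i}(x)$.

*Step 2:* Replace $i$ by $i+1$ and go to Step 1. ■

The optimality condition for Step 1 gives a vector $\mu$ in the unit simplex such that

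$$L\,R(\mu)(x_{i+1}-x_i)=-\sum_j\mu^j\nabla f^j(x_i).$$

Hence each iteration is a gradient step on a Lagrangian in the metric (4).

**Proposition 2.1:** *Algorithm 2.1 satisfies* $\operatorname{err}(x_N)\le(1-1/\kappa)^N$.

**Proof:** By the left inequality in (2), for all $x,x'$,

$$\begin{aligned}\bar f^j_x\big(x+\tfrac1\kappa(x'-x)\big)&=f^j(x)+\tfrac1\kappa\big[\langle\nabla f^j(x),x'-x\rangle+\tfrac l2\|A_j(x'-x)\|^2\big]\\&\le(1-\tfrac1\kappa)f^j(x)+\tfrac1\kappa f^j(x').\end{aligned}\tag{6}$$

By the right inequality, $f^j\le\bar f^j_x$. Taking $x=x_i$ and $x'=\hat x$ gives $\psi(x_{i+1})\le(1-1/\kappa)\psi(x_i)+\hat\psi/\kappa$. ■

We will compare Algorithm 2.1 with all methods of the following kind. A *method* is given $l$, $L$, $x_0$ and the matrices. It learns about the $g^j$ in $N$ successive rounds, and then outputs a point $x_N$. It may use unlimited computation, memory and randomization. We distinguish three types of round.

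(i) In a *gradient round*, the method chooses $x$ and receives $g^j(A_jx)$ and $\nabla g^j(A_jx)$ for all $j$.

(ii) In a *local round of width $q$*, it chooses $q$ points $x$. For each of them and each $j$, it receives the germ of $g^j$ at $A_jx$, and hence all derivatives which exist there.

(iii) In a *split round of width $q$*, it chooses, separately for each $j$, $q$ closed proper convex functions $\chi$. For each of them, it receives the minimizer of $g^j+\chi$ and the germ of $g^j$ at that minimizer.

Each type includes the preceding one, since $\chi$ may be the indicator function of a point. Split rounds also provide proximal maps and gradients of conjugates, as used by splitting and dual methods.

**Theorem 2.1:** *Let $0<l<L$ and $N,q\ge1$. For each of the three types of round,*

$$\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\operatorname{err}(x_N)=\Big(1-\frac lL\Big)^N .\tag{7}$$

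*The supremum is over all $n$, $p$, all matrices, all functions satisfying (2) and all nonoptimal $x_0$. The infimum is attained by Algorithm 2.1.*

The proof is completed in Section 4.

## 3. Construction of the Worst-Case Problems

We first describe the idea. The inequality $y^2-y\le0$ allows $y=1$, while $\kappa y^2-y\le0$ allows only $y\le1/\kappa$. Both left sides satisfy (2) with the same constants. Since the matrices are arbitrary, they can be scaled so that either inequality acts as a hard constraint. We will hide a few inequalities of the second kind among many of the first, in such a way that they can be found only one after another.

Multiplying all the $g^j$ by a constant, we assume in Sections 3 and 4 that $l=2$ and $L=2\kappa$. We call $g(Ax)$ *admissible* if

$$g(z)=\|z\|^2+(\kappa-1)\operatorname{dist}(z,C)^2+\text{an affine function of }z,\tag{8}$$

where $C$ is nonempty, closed and convex, possibly the whole space. The squared distance is convex and has a 2-Lipschitz gradient, so $g$ satisfies (2). For $M>0$, the function $Mg(Ax)$ is again admissible, with matrix $\sqrt MA$ and set $\sqrt MC$.

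Let $\mathcal K$ be a set of $K\ge2$ elements, called *keys*, and let $e_k$ denote the unit vectors of $\mathbb R^{\mathcal K}$. Fix a type and a width of round.

**Definition 3.1:** Let $0<\theta<1$ and $\omega,\beta>0$. A *gate* is a list of at most $K$ admissible functions of a vector $s$ with at most $2K$ components. Among these components is one *output* $s(k)$ for each key $k$. The list has a *neutral* version and, for each key $k$, a version *marked with $k$*. All versions have the same matrices. Let $\Gamma_\circ(s)$ and $\Gamma_k(s)$ be the maxima of the functions in these versions. We require the following, for every $k$.

(G1) $\Gamma_\circ(0)\le0$ and $\Gamma_k(0)\le0$. There is a point with output vector $e_k$ at which $\Gamma_\circ\le0$, and a point with output vector $\theta e_k$ at which $\Gamma_k\le0$.

(G2) If $\Gamma_k(s)\le1$, then $s(k)\le\theta+\omega$.

We also require that marks be hard to find.

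(G3) For any fixed round of queries, there are at most $\beta K$ keys for which the marked version answers differently from the neutral version. ■

**Proposition 3.1:** *Let $N\ge1$ and $0<\delta<1$. Suppose that there is a gate with*

$$\omega=\frac{\delta(1-\theta)^N}{6N},\qquad N^2\beta+\frac8{\delta^2K}\le\delta.\tag{9}$$

*Then there is a finite family of problems (1), with common matrices, $x_0=0$ and $n,p\le3NK^2$, with the following property. For every $N$-round method, there is a member of the family on which, with probability at least $1-\delta$,*

$$\operatorname{err}(x_N)\ge(1-\delta)(1-\theta)^N.\tag{10}$$

**Proof:** *(a) The family.* The vector $x$ consists of $u_1,\dots,u_{N+1}\in\mathbb R^{\mathcal K}$ and of a copy $s_{t,w}$ of the gate variables for each $t\in\underline N$ and $w\in\mathcal K$. For $t\in\underline N$ and $k,w\in\mathcal K$, define the linear form

$$\lambda_{t,k,w}(x)\triangleq u_t(k)-(1-\theta)u_{t+1}(w)-s_{t,w}(k).\tag{11}$$

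A member of the family is specified by keys $k_1,\dots,k_{N+1}$. Its functions are

$$1-u_1(k_1)+\omega(\|u_1\|^2-1),\tag{12a}$$

$$\|u_{N+1}\|^2-1,\tag{12b}$$

$$(\lambda_{t,k,w}+\lambda_{t,k,w}^2)/\omega\quad\text{for all }t,k,w,\tag{12c}$$

together with the functions of one gate in the variables $s_{t,w}$ for each $(t,w)$. The gate $(t,k_{t+1})$ is marked with $k_t$, and all other gates are neutral.

All of these functions are admissible, with matrices that do not depend on the keys. In (12a), the matrix is $x\mapsto\sqrt\omega\,u_1$. We have $n\le(N+1)K+2NK^2$ and $p\le2+2NK^2$, and both numbers are at most $3NK^2$.

*(b) The initial and optimal values.* By (G1) and (12a), $0<\psi(0)\le1$.

Next, set $u_t=e_{k_t}$ for all $t$. Using (G1), choose $s_{t,w}$ with output vector $\theta e_{k_t}$ if $w=k_{t+1}$, and with output vector $e_{k_t}$ otherwise, so that all gate functions are nonpositive. At this point, (12a) and (12b) vanish. Also, $\lambda_{t,k_t,w}=0$ for every $w$, and $\lambda_{t,k,w}\in\{0,\theta-1\}$ for $k\ne k_t$. Hence the functions (12c) are nonpositive, and $\hat\psi\le0$.

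It follows that, for $0\le a\le1$,

$$\psi(x)\ge a\quad\Longrightarrow\quad\operatorname{err}(x)\ge a,\tag{13}$$

because $a-\hat\psi\ge a(1-\hat\psi)\ge a(\psi(0)-\hat\psi)$.

*(c) A good point identifies the last key.* Suppose that $\psi(x)\le1$, and let $d_t\triangleq1-u_t(k_t)$. By (12c), $\lambda_{t,k_t,k_{t+1}}\le\omega$. By (G2), $s_{t,k_{t+1}}(k_t)\le\theta+\omega$. Substitution into (11) gives

$$d_t\ge(1-\theta)d_{t+1}-2\omega,\qquad t\in\underline N.\tag{14}$$

Hence, by (12a) and (9),

$$\psi(x)\ge d_1-\omega\ge(1-\theta)^Nd_{N+1}-(2N+1)\omega\ge(1-\theta)^N(d_{N+1}-\delta/2).$$

In view of (13) and (12b), any point which violates (10) must therefore satisfy

$$\|u_{N+1}\|^2\le2,\qquad u_{N+1}(k_{N+1})>\delta/2.\tag{15}$$

*(d) Each round reveals at most one key.* Fix a deterministic method, and draw the keys independently and uniformly. Consider a *simulated run*, in which round $i$ is answered as if all gates $(t,w)$ with $t\ge i$ were neutral. The answers in round $i$ then depend only on $k_1,\dots,k_i$. Thus the queries of round $i$ depend only on $k_1,\dots,k_{i-1}$, and the output depends only on $k_1,\dots,k_N$.

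Fix $1\le i\le t\le N$, and condition on all keys except $k_t$. This fixes the simulated queries of round $i$ and the position $(t,k_{t+1})$ of the marked gate, while its mark $k_t$ remains uniform. By (G3), the true answers of this gate to those queries differ from the simulated answers with probability at most $\beta$. Outside an event of probability at most $N^2\beta$, there is no such difference for any pair $(i,t)$. In that case, by induction on the round, the true run coincides with the simulated run.

The simulated output is independent of $k_{N+1}$. A vector of squared norm at most 2 has at most $8/\delta^2$ components above $\delta/2$. Hence the simulated output satisfies (15) with probability at most $8/(\delta^2K)$. By (9), the true output violates (10) with probability at most $\delta$.

For a randomized method, apply this bound to each value of its random seed and average. Some choice of the keys then has the stated property. ■

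## 4. Rate of Convergence of Arbitrary Methods

It remains to construct gates with $\theta$ close to $1/\kappa$. The following observation hides a mark from queries of any magnitude. We write $P_D$ for the projection onto $D$, and $y_+\triangleq\max\{y,0\}$.

**Lemma 4.1:** *Let $D$ be a closed convex set containing $0$, let $b$ be a coordinate index, and let $D'\triangleq\{z\in D\mid z(b)\le\delta\}$. If $(P_Dz)(b)\le\delta/2$, then $\operatorname{dist}(\cdot,D)$ and $\operatorname{dist}(\cdot,D')$ agree on the ball of radius $\delta/2$ about $z$.*

**Proof:** Since $P_D$ is nonexpansive, it maps this ball into $D'$. ■

We first treat local rounds, for which problems of polynomial size suffice.

**Theorem 4.1:** *Let $N,q\ge1$, $0<\delta<(1-1/\kappa)/2$ and $K\triangleq\lceil24qN^2\delta^{-5}\rceil$. For every method which uses $N$ local rounds of width $q$, there is a problem (1), (2) with $n,p\le3NK^2$ on which, with probability at least $1-\delta$,*

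$$\operatorname{err}(x_N)\ge(1-\delta)(1-1/\kappa-2\delta)^N.\tag{16}$$

**Proof:** Let

$$\varphi(y)\triangleq(1+\delta^2)y^2+(\kappa-1)(y-\delta)_+^2-y-\delta^2 .$$

This function is convex and coercive, and $\varphi(0)=-\delta^2$. Hence it has a unique positive zero $\theta$. At $y=1/\kappa+2\delta$,

$$\varphi(y)\ge\kappa(y-\delta)^2-y-\delta^2=(\kappa-1)\delta^2>0,$$

and so $\theta\le1/\kappa+2\delta<1$. Define $\omega$ by (9), and let $M\triangleq1/(\omega\delta^2)$.

The variables of the gate are its outputs, $s\in\mathbb R^{\mathcal K}$. Let $D$ be the ball of radius 2 about the origin of $\mathbb R\times\mathbb R^{\mathcal K}$, and let $D'$ be the part of $D$ where the first coordinate is at most $\delta$. For each key $k$, let $z_k(s)\triangleq(s(k),\delta s)$, and include the admissible function

$$F_k(s)\triangleq M\big[\|z_k(s)\|^2+(\kappa-1)\operatorname{dist}(z_k(s),C_k)^2-s(k)-\delta^2\big].\tag{17}$$

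In the neutral version, every $C_k$ equals $D$. Marking with $k$ replaces the single set $C_k$ by $D'$.

*(G1).* At $s=0$, all the functions are negative. In the neutral version, all of them vanish at $s=e_k$. In the version marked with $k$, we have $F_k(\theta e_k)=M\varphi(\theta)=0$, and the other functions take the value $M\delta^2(\theta^2-1)<0$ there.

*(G2).* In the version marked with $k$, $F_k(s)\ge M\varphi(s(k))$. By convexity, $\varphi(y)\ge\delta^2(y-\theta)/\theta\ge\delta^2(y-\theta)$ for $y\ge\theta$. Hence $F_k(s)\le1$ implies that $s(k)\le\theta+\omega$.

*(G3).* Fix a query point $s$. By Lemma 4.1, marking with $k$ can change the answer only if the first coordinate of $P_Dz_k(s)$ exceeds $\delta/2$. This requires

$$s(k)>\tfrac\delta2\max\{1,\|z_k(s)\|/2\}\ge\tfrac{\delta^2}4\|s\|,$$

which holds for at most $16\delta^{-4}$ keys. Thus (G3) holds with $\beta=16q/(\delta^4K)$.

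Finally, $N^2\beta+8/(\delta^2K)\le2\delta/3+\delta^3/3\le\delta$, and Proposition 3.1 applies. ■

This gate does not withstand a split round, in which each $F_k$ can be tested at its own point $e_k$. Our second gate lets each function hide one symbol of the key. It approaches the value $1/\kappa$ through the sequence $\kappa^{-1/2},\kappa^{-3/4},\kappa^{-7/8},\dots$. For $i\ge0$, let

$$\kappa_i\triangleq\kappa^{\,1-2^{-i}}.$$

**Theorem 4.2:** *Let $N,q,r\ge1$, $0<\delta<(1-1/\kappa_r)/2$ and $B\triangleq\lceil10qrN^2\delta^{-3}\rceil$. For every method which uses $N$ split rounds of width $q$, there is a problem (1), (2) with $n,p\le3NB^{2r}$ on which, with probability at least $1-\delta$,*

$$\operatorname{err}(x_N)\ge(1-\delta)(1-1/\kappa_r-2\delta)^N.\tag{18}$$

**Proof:** Let $\phi(y)\triangleq y^2+(\kappa-1)(y-\delta)_+^2$, which is strictly increasing on $[0,\infty)$. Define positive numbers $\theta_i$ by

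$$\theta_0=1,\qquad\phi(\theta_{i+1})=\theta_i .$$

Since $\phi(1)\ge1$, all $\theta_i\le1$. Since $\kappa(y-\delta)_+^2\le\phi(y)\le\kappa y^2$ for $y\ge0$,

$$\sqrt{\theta_i/\kappa}\le\theta_{i+1}\le\delta+\sqrt{\theta_i/\kappa}.$$

Also, $(1/\kappa_{i+1}+\delta)^2\ge(1/\kappa_i+2\delta)/\kappa$, because $\kappa_{i+1}^2=\kappa\kappa_i$ and $\kappa_{i+1}\le\kappa$. It follows by induction that

$$1/\kappa\le\theta_i\le1/\kappa_i+2\delta .\tag{19}$$

Set $\theta\triangleq\theta_r<1$, define $\omega$ by (9), and let $M\triangleq2\kappa/\omega$.

The keys are the words of length $r$ in an alphabet of $B$ symbols, so that $K=B^r$. The gate has a variable $s(a)$ for each nonempty word $a$ of length at most $r$. For the empty word, $s(a)$ denotes the constant 1. For each word $a$ of length less than $r$, let $z_a\triangleq(s(ab))_{b\in\underline B}$, and include the function

$$F_a(s)\triangleq M\big[\|z_a\|^2+(\kappa-1)\operatorname{dist}(z_a,C_a)^2-s(a)\big]+s(a)^2-1.\tag{20}$$

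It is admissible, with matrix $s\mapsto(\sqrt Mz_a,s(a))$ and set $\sqrt MC_a\times\mathbb R$. The last coordinate is omitted when $a$ is empty. There are at most $2K$ variables and at most $K$ functions.

Let

$$D\triangleq\Big\{z\in\mathbb R^B\ \Big|\ z\ge0,\ \sum_bz(b)\le1\Big\},\qquad D_b\triangleq\{z\in D\mid z(b)\le\delta\}.$$

In the neutral version, every $C_a$ equals $D$. Marking with $k$ replaces $C_a$ by $D_b$ whenever $ab$ is a prefix of $k$.

*(G1).* All the functions are negative at the origin. Given $k$, set $s(a)=0$ whenever $a$ is not a prefix of $k$; then $F_a=-1$ for such $a$. For the neutral version, give every prefix of $k$ the value 1. For the marked version, give the prefix of length $i$ the value $\theta_i$. For each proper prefix $a$, the bracket in (20) is then $1-1=0$ or $\phi(\theta_{i+1})-\theta_i=0$, respectively. In both cases $F_a\le0$.

*(G2).* Suppose that $\Gamma_k(s)\le1$. Let $s_i$ be the value of $s$ at the prefix of $k$ of length $i$. By (20),

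$$\phi(s_{i+1})\le s_i+2/M=s_i+\omega/\kappa .\tag{21}$$

We claim that $s_i\le(1+\omega)\theta_i$. This holds for $i=0$. Suppose that it holds for $i$ and fails for $i+1$. Since $\phi(cy)\ge c^2\phi(y)$ for $c\ge1$ and $y\ge0$, (19) gives

$$\phi(s_{i+1})>(1+\omega)^2\theta_i\ge(1+\omega)\theta_i+\omega\theta_i\ge s_i+\omega/\kappa,$$

which contradicts (21). Hence $s(k)=s_r\le\theta+\omega$.

*(G3).* Fix a split round. Each query to the neutral version of $F_a$ returns a minimizer. Let $z$ be its first $B$ coordinates, divided by $\sqrt M$. Call the symbol $b$ *exposed at $a$* if $(P_Dz)(b)>\delta/2$ for one of these $q$ queries. By the definition of $D$, at most $2q/\delta$ symbols are exposed at each $a$. Hence, for a uniformly chosen key, the probability that one of its symbols is exposed at the prefix preceding it is at most

$$\beta\triangleq2qr/(\delta B).$$

For any other key, Lemma 4.1 shows that the marked and neutral functions agree near every returned minimizer. Each such point is then a local minimizer for the marked function as well. By strong convexity, it is the unique global one. Thus the answers coincide.

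Finally, $N^2\beta+8/(\delta^2K)\le\delta^2/5+4\delta/5\le\delta$. Proposition 3.1 and (19) give (18). ■

**Proof of Theorem 2.1:** Algorithm 2.1 uses one gradient round per iteration, so Proposition 2.1 bounds the left side of (7) from above. Since split rounds include the other types, Theorem 4.2 bounds it from below by

$$(1-\delta)^2(1-1/\kappa_r-2\delta)^N.$$

Let $\delta\to0$, and then let $r\to\infty$. ■

Theorem 2.1 remains true if the $g^j$ are required to be infinitely differentiable. To see this, convolve each $g^j$ with a smooth even probability density supported in a ball of radius $\varrho$. This preserves (2) and changes all values by at most $L\varrho^2/2$. For small $\varrho$, it also preserves (G3), because Lemma 4.1 gives agreement on balls of fixed radius. The loss in (10) tends to zero with $\varrho$.

The next result shows that a mild dependence on the size of the problem does not restore acceleration.

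**Corollary 4.1:** *For each method described below, there is a problem (1), (2) of the stated size on which its relative error exceeds $1/2$ with probability at least $15/16$.*

*(a) If $\kappa\ge8$ and the method uses $\lfloor\kappa/8\rfloor$ local rounds of width one, then $n,p=O(\kappa^{15})$ suffices.*

*(b) If $r$ is fixed, $\kappa_r\ge8$ and the method uses $\lfloor\kappa_r/8\rfloor$ split rounds of width one, then $n,p=O(\kappa^{10r+1})$ suffices.*

*Consequently, for any fixed $b<1$, no method halves the expected error on all problems within $O(\kappa^b(np)^{o(1)})$ rounds of width one, of any of the three types.*

**Proof:** Take $\delta=1/(2\kappa)$. The right sides of (16) and (18) are then at least $\frac{15}{16}\cdot\frac34$, and $K=O(\kappa^7)$ and $B=O(\kappa^5)$, respectively. The expected error is at least $(\frac{15}{16})^2\cdot\frac34>\frac12$. For the last assertion, choose $r$ with $1-2^{-r}>b$ and let $\kappa\to\infty$. ■

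**Example 4.1:** Let $\kappa=10^4$. If all the matrices coincide, the bound quoted from Ref. 2 guarantees a tenfold reduction of the error in 299 rounds. For arbitrary matrices, the number of rounds which is necessary and sufficient for this guarantee is $\lceil\log0.1/\log(1-10^{-4})\rceil=23{,}025$. ■

## 5. Rate of Convergence of an Accelerated Variable-Metric Barrier Method

We will now show that the number of functions in Corollary 4.1(a) must be at least of order $\kappa/\log^2\kappa$. We combine two-phase path following (Ref. 15) with an accelerated method of the type in Ref. 16, run in the metric (4). The point to be checked is that no quantity depending on the matrices enters the bound, even under a logarithm.

Restricting $x$ to a subspace, we may assume that $\bigcap_jNull(A_j)=\{0\}$. Let $m\triangleq p+1$ and $\eta\triangleq1/150$. For $\xi=(x,\alpha)\in\mathbb R^n\times\mathbb R$, define the concave functions

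$$\sigma_0(\xi)\triangleq\psi(x_0)-\alpha,\qquad\sigma_j(\xi)\triangleq\alpha-f^j(x),\quad j\in\underline p .$$

The set $\Omega$ on which all of them are nonnegative is compact. On the nonempty set where all are positive, let

$$\Phi\triangleq-\sum_{j=0}^p\log\sigma_j .$$

For a linear form $c$, let $\xi_c$ be the minimizer of $\Phi+c$, and let

$$E_c(\xi)\triangleq(\Phi+c)(\xi)-(\Phi+c)(\xi_c),\qquad\rho_j(\xi)\triangleq\sigma_j(\xi)/\sigma_j(\xi_c).$$

Stationarity gives $c=\sum_j\nabla\sigma_j(\xi_c)/\sigma_j(\xi_c)$. Hence, by concavity,

$$c(\xi-\xi_c)\ge\sum_j(\rho_j(\xi)-1)\ge-m,\qquad\xi\in\Omega.\tag{22}$$

**Lemma 5.1:** *(a) If $E_c(\xi)\le5\eta$, then $3/4\le\rho_j(\xi)\le4/3$ for all $j$.*

*(b) If $E_c(\xi)\le\eta$, then $|c(\xi-\xi_c)|\le2\sqrt{m\eta}$, and $E_{(1+h)c}(\xi)\le4\eta$ whenever $|h|\le\sqrt{\eta/m}$.*

**Proof:** By (22),

$$E_c(\xi)=c(\xi-\xi_c)-\sum_j\log\rho_j\ge\sum_j(\rho_j-1-\log\rho_j).$$

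The function $\rho-1-\log\rho$ is nonnegative. It exceeds $1/30$ outside $[3/4,4/3]$, which proves (a). Inside this interval, it is at least $\frac13\log^2\rho$. So, in case (b),

$$|c(\xi-\xi_c)|\le\eta+\sqrt{3m\eta}\le2\sqrt{m\eta}.$$

Next, (22) gives

$$E_{(1+h)c}(\xi_c)\le m\max_{\rho>0}\,[\log\rho-(1+h)(\rho-1)]=m[h-\log(1+h)]\le mh^2\le\eta.$$

The result follows from the identity

$$E_{(1+h)c}(\xi)=E_c(\xi)+h\,c(\xi-\xi_c)+E_{(1+h)c}(\xi_c).\qquad\blacksquare$$

**Lemma 5.2:** *Given $\xi$ with $E_c(\xi)\le5\eta$, a point $\xi'$ with $E_c(\xi')\le\eta$ can be found in $T\triangleq\lceil9\sqrt\kappa\rceil$ gradient rounds.*

**Proof:** Let $b(y)\triangleq\max_{1/2\le\lambda\le2}(1+\log\lambda-\lambda y)$. This function is convex, decreasing and 2-Lipschitz, and it equals $-\log y$ on $[1/2,2]$. Define

$$\Psi(v)\triangleq c(v)+\sum_{j=0}^pb\Big(\frac{\sigma_j(v)}{\sigma_j(\xi)}\Big),\qquad|(x,\alpha)|^2\triangleq\sum_{j\in\underline p}\frac{\|A_jx\|^2}{\sigma_j(\xi)}.\tag{23}$$

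The seminorm in (23) is a multiple of the metric (4), with $\mu^j$ proportional to $1/\sigma_j(\xi)$.

By Lemma 5.1(a), the convex function $\Psi$ differs from $\Phi+c$ by a constant on a neighborhood of the compact set $\{E_c\le5\eta\}$. Hence $\xi_c$ minimizes $\Psi$. By convexity along rays from $\xi_c$, any $v$ with $\Psi(v)-\Psi(\xi_c)\le\eta$ lies in that set, and so satisfies $E_c(v)\le\eta$. Since $\lambda\ge1/2$ in the definition of $b$, the function $\Psi-\frac l4|\cdot|^2$ is convex. Therefore

$$|\xi-\xi_c|^2\le20\eta/l.\tag{24}$$

Let $\Psi(\cdot\,;y)$ be the convex function obtained from $\Psi$ by linearizing each $\sigma_j$ at $y$. It is available after one gradient round, and

$$\Psi(v;y)\le\Psi(v)\le\Psi(v;y)+L|v-y|^2.\tag{25}$$

Set $w_0=v_0=\xi$ and $\tau_i=2/(i+2)$. For $0\le i<T$, let

$$\begin{aligned}y_i&=(1-\tau_i)w_i+\tau_iv_i,\\ v_{i+1}&\in\arg\min_v\{\Psi(v;y_i)+\tau_iL|v-v_i|^2\},\\ w_{i+1}&=(1-\tau_i)w_i+\tau_iv_{i+1}.\end{aligned}$$

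The minimum is attained because its objective has no direction of recession. Indeed, the quadratic term excludes directions which change $x$. Along the $\alpha$-axis, the objective differs by a bounded amount from the coercive function $\Psi$, by (25).

Let $\Delta_i\triangleq\Psi(w_i)-\Psi(\xi_c)$. By (25), the convexity of $\Psi(\cdot\,;y_i)$ and the optimality of $v_{i+1}$,

$$\begin{aligned}\Delta_{i+1}&\le(1-\tau_i)\Delta_i+\tau_i\big[\Psi(v_{i+1};y_i)+\tau_iL|v_{i+1}-v_i|^2-\Psi(\xi_c)\big]\\&\le(1-\tau_i)\Delta_i+\tau_i^2L\big(|\xi_c-v_i|^2-|\xi_c-v_{i+1}|^2\big).\end{aligned}$$

Divide by $\tau_i^2$ and sum, using $\tau_0=1$ and $(1-\tau_i)/\tau_i^2\le1/\tau_{i-1}^2$. With (24), this gives $\Delta_T\le80\kappa\eta/(T+1)^2\le\eta$. Take $\xi'=w_T$. ■

We refer to this procedure as *recentering for $c$*. Let $S_j\triangleq\max_\Omega\sigma_j$. In particular, $S_0=\psi(x_0)-\hat\psi$.

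**Lemma 5.3:** *One gradient round yields a point $\bar\xi$ with $\sigma_j(\bar\xi)\ge S_j/(m\kappa)$ for $j=0,\dots,p$. The linear form $\bar c\triangleq-\nabla\Phi(\bar\xi)$ varies by at most $6m^2\kappa^2$ on $\Omega$.*

**Proof:** Let $\bar\sigma_j\le\sigma_j$ be obtained by replacing $f^j$ with the model $\bar f^j_{x_0}$, and let $\bar\sigma_0=\sigma_0$. Put $\xi_0\triangleq(x_0,\psi(x_0))$. By (6), for every $\xi\in\Omega$ and every $j$,

$$\bar\sigma_j\big(\xi_0+(\xi-\xi_0)/\kappa\big)\ge\sigma_j(\xi)/\kappa .$$

Hence the maximum of $\bar\sigma_j$ over the known set $\{\bar\sigma_0\ge0,\dots,\bar\sigma_p\ge0\}$ is at least $S_j/\kappa$. Let $\bar\xi=(\bar x,\bar\alpha)$ be the average of $m$ such maximizers, one for each $j$. The first assertion follows by concavity.

Since $\bar\xi=\xi_{\bar c}$, (22) gives $\bar c(\xi-\bar\xi)\ge-m$ on $\Omega$. For the upper bound, let $\xi\in\Omega$ and put $A_0=0$. Evaluating $\sigma_j$ at the midpoint of $\xi$ and $\bar\xi$ shows that $\frac l8\|A_j(x-\bar x)\|^2\le S_j$. Hence, by (2),

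$$\langle\nabla\sigma_j(\bar\xi),\xi-\bar\xi\rangle\le S_j+\tfrac L2\|A_j(x-\bar x)\|^2\le5\kappa S_j .$$

Dividing by $\sigma_j(\bar\xi)$ and summing over $j$ gives $\bar c(\xi-\bar\xi)\le5m^2\kappa^2$. ■

**Algorithm 5.1:**

*Data:* $x_0$, $\varepsilon\in(0,1)$, $h=\sqrt{\eta/m}$.

*Step 1:* Compute $\bar\xi$ and $\bar c$. Set $\xi=\bar\xi$ and $\gamma=1$.

*Step 2:* While $\gamma>\eta/(6m^2\kappa^2)$, replace $\gamma$ by $(1-h)\gamma$ and recenter $\xi$ for $\gamma\bar c$.

*Step 3:* Set $\gamma=\eta/(m\kappa\sigma_0(\bar\xi))$ and recenter $\xi$ for the form $\gamma\alpha$.

*Step 4:* While $\gamma<2m/(\varepsilon\sigma_0(\bar\xi))$, replace $\gamma$ by $(1+h)\gamma$ and recenter $\xi$ for $\gamma\alpha$.

*Step 5:* Output the $x$-component of $\xi$. ■

**Theorem 5.1:** *On every problem (1), (2), Algorithm 5.1 attains relative error at most $\varepsilon$ in*

$$O\big(\sqrt{p\kappa}\,\log(2p\kappa/\varepsilon)\big)$$

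*gradient rounds. The implied constant is absolute.*

**Proof:** We show that $E_c(\xi)\le\eta$ holds after each recentering. Initially, $E_{\bar c}(\bar\xi)=0$. In Steps 2 and 4, the assertion is preserved by Lemmas 5.1(b) and 5.2. In Step 3, the old and the new forms each vary by at most $\eta$ on $\Omega$, by Lemma 5.3. Hence the new value of $E_c(\xi)$ is at most $3\eta$, and Lemma 5.2 applies.

At termination, apply Lemma 5.1(b) to $\xi$, and apply (22) to $(\hat x,\hat\psi)\in\Omega$. This gives

$$\gamma(\alpha-\hat\psi)\le2\sqrt{m\eta}+m\le2m .$$

Therefore $\psi(x)-\hat\psi\le\alpha-\hat\psi\le\varepsilon\sigma_0(\bar\xi)\le\varepsilon S_0$.

Steps 2 and 4 must change $\gamma$ by the factors $6m^2\kappa^2/\eta$ and $2m^2\kappa/(\eta\varepsilon)$, respectively. They therefore require $O(\sqrt m\log(m\kappa/\varepsilon))$ recenterings, each of $O(\sqrt\kappa)$ rounds. ■

## 6. Conclusion

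We have determined the best convergence guarantee for problem (1), (2) which is independent of the matrices and of the size of the problem. The metric $R(\mu)$, with the multipliers computed together with the step, attains the ratio $1-l/L$ from the first iteration. No method which learns the $g^j$ through local or proximal information can improve on it. Acceleration survives, uniformly in the matrices, when the number of functions is well below $L/l$, and polynomially many functions suffice to destroy it.

The worst-case problems grow with $N$, so these results do not restrict the asymptotic rate on a fixed problem. We count rounds of evaluations, and not the cost of solving the known convex subproblems. We have not optimized the exponents in Corollary 4.1, and the exact dependence on $p$ between the regimes of Sections 4 and 5 remains open.
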